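\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NR}{\mathrm{W}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\zS}{\zeta^{\mathrm S}}
\newcommand{\zR}{\zeta^{\mathrm R}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{When the classical Krylov error estimates for $\varphi$-functions\\
are error bounds: a sector condition and a step size condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
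\maketitle

\begin{abstract}
Krylov approximations to $\varphi_p(tA)v$, with $\varphi_0=\exp$, are commonly controlled by Saad's estimate or by the generalized residual. We give two conditions under which these estimates are rigorous for non-Hermitian matrices, in exact arithmetic.

First, let $A$ and $v$ be real, with the numerical range of $A$ in the sector $|\arg(-z)|\le\pi/4$. Then Saad's estimate bounds the error for every step size $t$ and every Krylov dimension $m$, regardless of stiffness. The constant is $1$ for $p\ge1$ and $2+2\sqrt2$ for $p=0$. For $p\ge1$ the generalized residual is an upper bound as well. No constant exists for any wider sector, nor for complex matrices in any sector of positive angle.

Second, let $A$ be an arbitrary complex matrix and $2t\|A\|_2<m+p$. Then the ratio of the generalized residual to the true error lies between $m+p-2t\|A\|_2$ and $m+p+2t\|A\|_2$, and the Krylov approximation is within an explicit factor of the best approximation from the Krylov subspace. The factor $2$ in the step size condition cannot be lowered.

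The proofs rest on an energy inequality and on a complex mean value theorem for divided differences of the exponential function.
\end{abstract}

\section{Introduction}

\paragraph{Overview of prior work.}
Exponential integrators~\cite{HO10} need the vectors $\varphi_p(tA)v$ for a large matrix $A$, and Krylov projection is a standard way to compute them. The Krylov dimension and the step size are usually chosen with one of two inexpensive estimates. Saad's estimate~\cite{Sa92} is the first term of a series for the error, and the error control of the codes~\cite{Si98,NW12} is built on it. The generalized residual is due to Hochbruck, Lubich and Selhofer~\cite{HLS98}. See~\cite[Section~5.2]{BFG26} for a recent survey.

Both estimates work far better than their theory suggests. Jia and Lv~\cite{JL15} bound the error by a maximum of Saad's term over the time interval, with a factor which grows with $\|Av_{m+1}\|_2$ and hence with the stiffness. Jawecki, Auzinger and Koch~\cite{JAK19} prove that Saad's estimate is asymptotically correct for $t\to0$, and that it is an upper bound for Hermitian negative semidefinite~$A$.

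Rigorous bounds for general dissipative matrices use the integral or the maximum of the modulus of the defect (residual), see~\cite{CM97,DGK98,BGH13,WY17}. Our starting point is the study of the defect integral by Jawecki~\cite{Ja20}. There the defect is written as a divided difference of the exponential function over the Ritz values. If these are real, the defect is positive and its integral is Saad's estimate. For complex Ritz values, \cite{Ja20} gives a different upper bound, obtained by discarding the imaginary parts. Its accuracy is analyzed for $t\to0$, and for $t\max_j|\imag\lambda_j|<\pi/2$ by an inequality from~\cite{MNP84}. The generalized residual and the effective order estimate are shown to be upper bounds only under monotonicity assumptions on the defect, and examples in~\cite{Ja20} show that the defect can oscillate.

This leaves two questions. For which stiff non-Hermitian problems can the classical estimates be trusted? And up to which step size do they also bound the true error from below? The second question is related to the near-optimality of Krylov approximations, which has been studied for Hermitian matrices in~\cite{DGK98} (exponential) and~\cite{Sch25,CP26} (Stieltjes functions).

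\paragraph{Overview of the results.}
Section~\ref{sec.setting} fixes the notation. In Section~\ref{sec.energy} we prove an energy inequality which prevents the defect from vanishing.

Section~\ref{sec.stiff} treats the first question for Ritz values which are symmetric about the real axis, as they are for real data. For dissipative $A$, Theorem~\ref{thm.positive} shows that Saad's estimate equals the defect integral up to an explicit time $t^\ast$ which is computed from the Ritz values. If $p\ge1$ and the Ritz values lie in the sector $|\arg(-z)|\le\pi/4$, then $t^\ast=\infty$. For $p=0$ the defect can change sign even in this sector. Theorem~\ref{thm.exp} shows that Saad's estimate nevertheless remains reliable for all $t$ if $A$ is sectorial. Corollary~\ref{cor.sector} is the resulting a~priori statement.

Section~\ref{sec.twosided} treats the second question. For arbitrary complex $A$ and $2t\|A\|_2<m+p$, Theorem~\ref{thm.twosided} places the true error, Saad's estimate, the defect integral and the effective order estimate in one explicit interval. It also gives near-optimality in this range.

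Section~\ref{sec.sharp} shows that the angle $\pi/4$, the realness assumption and the factor $2$ cannot be relaxed. Beyond each of these limits, Saad's estimate can vanish while the error does not.

\section{Problem statement and Krylov approximation}\label{sec.setting}

We work in exact arithmetic, and $\|\cdot\|_2$ is the Euclidean or the spectral norm. Let $A\in\C^{n\times n}$, $v\in\C^n$, $\beta=\|v\|_2>0$, $t>0$, and $\varphi_p(z)=\sum_{k\ge0}z^k/(k+p)!$ for an integer $p\ge0$. We assume that $m$ steps of the Arnoldi method run without breakdown, so that
\[
AV_m=V_mH_m+h_{m+1,m}v_{m+1}e_m^\ast,\qquad v=\beta V_me_1,\qquad h_{j+1,j}>0\quad(j=1,\dots,m).
\]
The columns of $V_m$ are an orthonormal basis of $\Kry_m(A,v)$, and $v_{m+1}$ is a unit vector orthogonal to them. The Ritz values $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $H_m$. They lie in the numerical range $\NR(A)\subset\C$. The matrix $A$ is \emph{dissipative} if $\real z\le0$ on $\NR(A)$. We put
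\[
\Sigma_\alpha=\{-r\ee^{\ii\vartheta}:\ r\ge0,\ |\vartheta|\le\alpha\},\qquad \Sigma=\Sigma_{\pi/4}.
\]

\paragraph{The error and its estimates.}
As in~\cite{Ja20}, the error, the defect and the defect integral are
\begin{gather*}
l_{p,m}(t)=\beta V_m\varphi_p(tH_m)e_1-\varphi_p(tA)v,\\
\delta_{p,m}(t)=\beta t^pe_m^\ast\varphi_p(tH_m)e_1,\qquad
L_{p,m}(t)=\frac{h_{m+1,m}}{t^p}\int_0^t|\delta_{p,m}(s)|\,\dd s .
\end{gather*}
Saad's estimate and the generalized residual are
\[
\zS_{p,m}(t)=\beta h_{m+1,m}\,t\,|e_m^\ast\varphi_{p+1}(tH_m)e_1|,\qquad
\zR_{p,m}(t)=\beta h_{m+1,m}\,t\,|e_m^\ast\varphi_{p}(tH_m)e_1|.
\]
The effective order estimate of~\cite{JAK19,Ja20} is $\zR_{p,m}(t)/(\rho(t)+1)$, where $\rho(t)=t\,\partial_t\log|\delta_{p,m}(t)|$.

\paragraph{Divided differences.}
For a list of nodes $Z=(z_1,\dots,z_N)$, repetitions allowed, let $\exp_t[Z]$ be the divided difference of $z\mapsto\ee^{tz}$. We call $Z$ \emph{symmetric} if it is invariant under complex conjugation, counting multiplicities. In this case $\exp_t[Z]$ is real.

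We use the following standard facts. The function $t\mapsto\exp_t[Z]$ has the Laplace transform $\prod_j(z-z_j)^{-1}$, and it behaves like $t^{N-1}/(N-1)!$ for $t\to0$. Furthermore,
\begin{gather}
\exp_t[Z]=t^{N-1}\exp_1[tZ],\qquad \exp_t[Z+a]=\ee^{ta}\exp_t[Z]\quad(a\in\C),\label{eq.scale}\\
\exp_t[Z,z]=\int_0^t\ee^{(t-s)z}\exp_s[Z]\,\dd s.\label{eq.conv}
\end{gather}
We write $\exp_t[Z,A]$ for the entire function~\eqref{eq.conv} of $z$, evaluated at the matrix $A$.

In statements on the Krylov approximation we always take
\[
Z=(\lambda_1,\dots,\lambda_m,0_p),\qquad N=m+p,\qquad \chi=\beta t^{-p}\prod_{j=1}^mh_{j+1,j},
\]
where $0_p$ stands for $p$ zeros. By~\cite[Section~3]{Ja20}, we have $\delta_{p,m}(t)=\beta\big(\prod_{j<m}h_{j+1,j}\big)\exp_t[Z]$ and
\begin{equation}\label{eq.error}
l_{p,m}(t)=-\frac{h_{m+1,m}}{t^p}\int_0^t\ee^{(t-s)A}v_{m+1}\,\delta_{p,m}(s)\,\dd s
=-\chi\exp_t[Z,A]\,v_{m+1}.
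\end{equation}
The formula for the defect, used for $p$ and $p+1$, also gives
\begin{equation}\label{eq.est}
\zS_{p,m}(t)=\chi\,|\exp_t[Z,0]|,\qquad
\zR_{p,m}(t)=\chi\,t\,|\exp_t[Z]|,\qquad
L_{p,m}(t)=\chi\int_0^t|\exp_s[Z]|\,\dd s.
\end{equation}
For dissipative $A$ we have $\|\ee^{sA}\|_2\le1$ for $s\ge0$, and therefore
\begin{equation}\label{eq.defint}
\|l_{p,m}(t)\|_2\le L_{p,m}(t).
\end{equation}

\section{An energy inequality for the defect}\label{sec.energy}

By~\eqref{eq.conv} and~\eqref{eq.est}, Saad's estimate differs from the defect integral only through cancellation. We exclude cancellation by bounding the whole history of a function by its present value. The proof combines two classical devices: a Rellich--Pohozaev identity for the operator $s\,\dd/\dd s$, and the frequency-domain test for passivity of a convolution operator~\cite{DV75}.

\begin{proposition}[Energy inequality]\label{prop.energy}
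Let $u\not\equiv0$ be an exponential polynomial with Laplace transform $\widehat u$, let $c\ge0$, and consider the rational function
\[
\Psi(z)=-(z+c)\,\widehat u'(z)/\widehat u(z).
\]
Assume that $\Psi$ has no pole in $\real z\ge0$ and that $\real\Psi(\ii\omega)\ge b$ for all $\omega\in\R$. Then, for $t>0$,
\[
(2b-2ct-1)\int_0^t|u(s)|^2\,\dd s\le t\,|u(t)|^2 .
\]
In particular, $u(t)\ne0$ if $2b-2ct>1$.
\end{proposition}

\begin{proof}
The function $w(s)=(su(s))'+csu(s)$ has the Laplace transform $-(z+c)\widehat u'=\Psi\widehat u$. Since $\Psi$ is finite at infinity and its poles lie in $\real z<0$, we can write $\Psi=d+\widehat k$ with $d\in\C$ and $k\in L^1(0,\infty)$. Hence $w=du+k\ast u$.

Let $u_t$ be equal to $u$ on $[0,t]$ and zero elsewhere. On $[0,t]$ the function $du_t+k\ast u_t$ agrees with $w$. Plancherel's theorem gives
\[
\real\int_0^t\overline uw\,\dd s=\frac1{2\pi}\int_\R\real\Psi(\ii\omega)\,|\widehat{u_t}(\ii\omega)|^2\,\dd\omega\ge b\int_0^t|u|^2\,\dd s .
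\]
On the other hand, integration by parts gives
\[
\real\int_0^t\overline uw\,\dd s=\frac t2|u(t)|^2+\int_0^t\Big(\frac12+cs\Big)|u|^2\,\dd s
\le\frac t2|u(t)|^2+\Big(\frac12+ct\Big)\int_0^t|u|^2\,\dd s .
\]
This proves the inequality. The integral of $|u|^2$ is positive because $u$ is analytic.
\end{proof}

For $u(s)=\exp_s[Z]$ we have $\Psi=(z+c)G$ with $G(z)=\sum_j(z-z_j)^{-1}$. The angle $\pi/4$ enters through the next computation.

\begin{proposition}\label{prop.symbol}
Let $Z$ be a symmetric list of nodes in $\Sigma$.
\begin{enumerate}[(a)]
\item If exactly $r\ge0$ nodes are zero, then $zG(z)$ has no pole in $\real z\ge0$, and its real part is at least $r$ on the imaginary axis.
\item If no node is zero, put $\tau_j=-\real(1/z_j)>0$. For $0\le c\le1/\max_j\tau_j$, the function $(z+c)G(z)$ has no pole in $\real z\ge0$, and its real part is at least $c\sum_j\tau_j$ on the imaginary axis.
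\end{enumerate}
\end{proposition}

\begin{proof}
Nonzero nodes lie in $\real z<0$, which gives the claims on the poles. By symmetry, $G=\sum_jG_j$ with $G_j(z)=\frac12\big((z-z_j)^{-1}+(z-\overline z_j)^{-1}\big)$. For $z_j=-|z_j|\ee^{\ii\vartheta}\ne0$ put $y=\omega/|z_j|$, $k=\cos2\vartheta$ and $a=c\tau_j=c\cos\vartheta/|z_j|$. Both $k$ and $a$ lie in $[0,1]$, and
\[
\real\big((\ii\omega+c)G_j(\ii\omega)\big)=\frac{a(1+y^2)+y^2(y^2+k)}{1+2ky^2+y^4}
=a+\frac{(1-a)y^4+\big(a(1-k)+k(1-a)\big)y^2}{1+2ky^2+y^4}\ge a .
\]
Summation gives~(b). For~(a) take $c=0$, and note that each zero node contributes $1$ to $zG(z)$.
\end{proof}

Now let $Z$ be any symmetric list, and choose a real number
\begin{equation}\label{eq.sigma}
\sigma\ge\max_j\big(\real z_j+|\imag z_j|\big).
\end{equation}
This means that all nodes lie in $\sigma+\Sigma$. If exactly $r\ge1$ nodes are equal to $\sigma$, we put $t^\ast=\infty$ and $\kappa(t)=2r-1$. If no node is equal to $\sigma$, we put
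\begin{equation}\label{eq.tstar}
\tau_j=\real\frac1{\sigma-z_j},\qquad \tau_{\max}=\max_j\tau_j,\qquad
t^\ast=\sum_{j=1}^N\tau_j-\frac{\tau_{\max}}2,\qquad \kappa(t)=\frac{2(t^\ast-t)}{\tau_{\max}}.
\end{equation}

\begin{proposition}\label{prop.positive}
Let $Z$ be symmetric and let $\sigma$ satisfy~\eqref{eq.sigma}. For $0<t<t^\ast$,
\[
\exp_t[Z]>0\qquad\text{and}\qquad \exp_t[Z,\sigma]\le\frac{t}{\sqrt{\kappa(t)}}\,\exp_t[Z].
\]
\end{proposition}

\begin{proof}
By~\eqref{eq.scale} we may assume $\sigma=0$. Apply Proposition~\ref{prop.energy} to $u(s)=\exp_s[Z]$. By Proposition~\ref{prop.symbol} we can take $c=0$, $b=r$ if there are zero nodes, and $c=1/\tau_{\max}$, $b=c\sum_j\tau_j$ otherwise. In both cases,
\[
\kappa(t)\int_0^tu^2\,\dd s\le t\,u(t)^2 .
\]
Thus the real function $u$ has no zero in $(0,t^\ast)$. It is positive for small $s>0$, and hence on this whole interval. By the Cauchy--Schwarz inequality, $\int_0^tu\,\dd s\le t\,u(t)/\sqrt{\kappa(t)}$.
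\end{proof}

In the language of control theory, Proposition~\ref{prop.positive} is a positivity criterion for an impulse response. See~\cite{DT23} for other criteria of this kind.

\section{Computable a~posteriori error bounds for stiff problems}\label{sec.stiff}

If $A$ and $v$ are real, then $H_m$ is real and the Ritz values are symmetric.

\begin{theorem}\label{thm.positive}
Let $A$ be dissipative and let the Ritz values be symmetric. For $Z=(\lambda_1,\dots,\lambda_m,0_p)$ let $\sigma$, $t^\ast$ and $\kappa$ be as in Section~\ref{sec.energy}.
\begin{enumerate}[(a)]
\item For $0<t<t^\ast$ the defect is positive, and
\[
\|l_{p,m}(t)\|_2\le L_{p,m}(t)=\zS_{p,m}(t).
\]
If $\sigma\ge0$, then also $\zS_{p,m}(t)\le\zR_{p,m}(t)/\sqrt{\kappa(t)}$.
\item If $p\ge1$ and the Ritz values lie in $\Sigma$, then for all $t>0$,
\[
\|l_{p,m}(t)\|_2\le\zS_{p,m}(t)\le\frac{\zR_{p,m}(t)}{\sqrt{2p-1}} .
\]
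\item If $p\ge1$ and $\sigma>0$, then $t^\ast\ge(p-\frac12)/\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Positivity follows from Proposition~\ref{prop.positive}. Then~\eqref{eq.conv} and~\eqref{eq.est} give $L_{p,m}(t)=\zS_{p,m}(t)$, and~\eqref{eq.defint} applies. For $\sigma\ge0$, positivity and~\eqref{eq.conv} give $\exp_t[Z,0]\le\exp_t[Z,\sigma]$. The last claim now follows from Proposition~\ref{prop.positive} and~\eqref{eq.est}.

(b) Take $\sigma=0$. At least $p$ nodes are equal to $\sigma$, so $t^\ast=\infty$ and $\kappa(t)\ge2p-1$.

(c) No node is equal to $\sigma$, since $A$ is dissipative. Each of the $p$ appended zeros has $\tau_j=1/\sigma$. If $\tau_{\max}=1/\sigma$, then $t^\ast\ge(p-\frac12)/\sigma$. Otherwise the maximum is attained at another node, and $t^\ast\ge p/\sigma$.
\end{proof}

\begin{remark}
For real Ritz values we can take $\sigma=\max_jz_j$. Then $t^\ast=\infty$, and we recover the bound of~\cite{JAK19,Ja20}. For complex Ritz values and $t<t^\ast$, Theorem~\ref{thm.positive} evaluates exactly the integral which the bounds in~\cite[Section~4]{Ja20} majorize. The identity $L_{p,m}=\zS_{p,m}$ concerns only the Hessenberg matrix. It can therefore also be inserted into the floating point bound of~\cite[Section~3]{Ja20}.
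\end{remark}

\paragraph{The exponential function.}
For $p=0$ the time $t^\ast$ is in general finite, and the defect can indeed change sign. For example, the Ritz values $-1\pm\ii$ give $\exp_t[Z]=\ee^{-t}\sin t$. To cover all $t$ we bypass the defect integral, and apply the energy inequality to a linear combination of the error and its estimate.

\begin{theorem}\label{thm.exp}
Let $\sigma\ge0$, $0\le\alpha<\pi/2$ and $\NR(A)\subseteq\sigma+\Sigma_\alpha$. Assume that the Ritz values are symmetric and lie in $\sigma+\Sigma$. For every $t>0$ with $2t\sigma<1$,
\[
\|l_{0,m}(t)\|_2\le C_\alpha\Big(1+\frac{t\sigma}{\sqrt{1-2t\sigma}}\Big)\zS_{0,m}(t),\qquad
C_\alpha=\frac1{\cos\alpha}+\frac1{1-\sin\alpha}.
\]
In particular, for $\sigma=0$ we have $\|l_{0,m}(t)\|_2\le C_\alpha\zS_{0,m}(t)$ for all $t>0$.
\end{theorem}

\begin{proof}
We first take $\sigma=0$.

\emph{Resolvent bounds.} Let $\real z>0$. The distance from $z$ to $\Sigma_\alpha$ is at least $|z|\cos\alpha$, and hence
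\begin{equation}\label{eq.res0}
\|z(zI-A)^{-1}\|_2\le M_0:=1/\cos\alpha .
\end{equation}
The angle between $z$ and any nonzero point of $\Sigma_\alpha$ is at least $\pi/2-\alpha$. For a unit vector $x$ this gives
\[
2\real(\overline z\,x^\ast Ax)\le2\sin\alpha\,|z|\,\|Ax\|_2\le\sin\alpha\,\big(|z|^2+\|Ax\|_2^2\big).
\]
Since $\|(zI\pm A)x\|_2^2=|z|^2+\|Ax\|_2^2\pm2\real(\overline z\,x^\ast Ax)$, the matrix $T=(zI+A)(zI-A)^{-1}$ satisfies $\|T\|_2^2\le(1+\sin\alpha)/(1-\sin\alpha)$. From $4zA(zI-A)^{-2}=T^2-I$ we obtain
\begin{equation}\label{eq.res1}
\|zA(zI-A)^{-2}\|_2\le M_1:=\frac1{2(1-\sin\alpha)} .
\end{equation}
Note that $C_\alpha=M_0+2M_1$.

\emph{Excluding large ratios.} Let $x,y$ be unit vectors and let $a\in\C$ with $|a|>C_\alpha$. Put
\[
u(s)=a\exp_s[Z,0]-y^\ast\exp_s[Z,A]\,x,\qquad q(z)=z\,y^\ast(zI-A)^{-1}x .
\]
With $c=0$ in Proposition~\ref{prop.energy} we have
\[
\widehat u(z)=\frac{a-q(z)}{z\prod_j(z-z_j)},\qquad \Psi(z)=1+zG(z)+\frac{zq'(z)}{a-q(z)} .
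\]
Here $zq'(z)=-y^\ast zA(zI-A)^{-2}x$. By~\eqref{eq.res0} and~\eqref{eq.res1}, the last term of $\Psi$ is bounded in $\real z>0$ by $M_1/(|a|-M_0)<1/2$. Being rational, it has no pole in $\real z\ge0$ and obeys the same bound there. By Proposition~\ref{prop.symbol}(a), the assumptions of Proposition~\ref{prop.energy} hold with some $b>1/2$. Hence $u(t)\ne0$ for all $t>0$.

Proposition~\ref{prop.positive}, applied to the list $(Z,0)$, gives $\exp_t[Z,0]>0$. We have thus shown that the quotient $y^\ast\exp_t[Z,A]x/\exp_t[Z,0]$ differs from every $a$ with $|a|>C_\alpha$. As $x$ and $y$ are arbitrary,
\begin{equation}\label{eq.opbound}
\|\exp_t[Z,A]\|_2\le C_\alpha\exp_t[Z,0].
\end{equation}
With~\eqref{eq.error} and~\eqref{eq.est}, this is the assertion for $\sigma=0$.

\emph{The shift.} Let $\sigma>0$. Applying~\eqref{eq.opbound} to $Z-\sigma$ and $A-\sigma I$, and using~\eqref{eq.scale}, we get
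\[
\|\exp_t[Z,A]\|_2\le C_\alpha\exp_t[Z,\sigma]=C_\alpha\big(\exp_t[Z,0]+\sigma\exp_t[Z,0,\sigma]\big).
\]
For the list $(Z,0)$ and $2t\sigma<1$ we have $\kappa(t)\ge1-2t\sigma>0$, as one sees in three cases. If a node is equal to $\sigma$, then $\kappa(t)\ge1$. If no node is equal to $\sigma$ and $\tau_{\max}=1/\sigma$, then $t^\ast\ge1/(2\sigma)$ and $\kappa(t)\ge1-2t\sigma$. In the remaining case $t^\ast\ge1/\sigma+\tau_{\max}/2$ and $\kappa(t)\ge1$.

Proposition~\ref{prop.positive} now gives $\exp_t[Z,0]>0$ and $\exp_t[Z,0,\sigma]\le t\exp_t[Z,0]/\sqrt{1-2t\sigma}$. This completes the proof.
\end{proof}

The Ritz values lie in $\NR(A)$, and $C_{\pi/4}=2+2\sqrt2$. Theorems~\ref{thm.positive} and~\ref{thm.exp} therefore imply the following.

\begin{corollary}\label{cor.sector}
Let $A$ and $v$ be real, with $\NR(A)\subseteq\Sigma_{\pi/4}$. For all $m$ and all $t>0$,
\[
\|l_{0,m}(t)\|_2\le(2+2\sqrt2)\,\zS_{0,m}(t),\qquad
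\|l_{p,m}(t)\|_2\le\zS_{p,m}(t)\le\frac{\zR_{p,m}(t)}{\sqrt{2p-1}}\quad(p\ge1).
\]
\end{corollary}

\subsection{Convection-diffusion equation}

Consider the non-normal test problem of~\cite{Ja20}, the operator $\Delta+\nu(\partial_{x_1}+\partial_{x_2})$ with $\nu\in\R$ on the unit square with Dirichlet conditions. Let $A$ be its discretization by the five-point Laplacian and central differences on a uniform mesh, and let $v$ be real.

For a unit vector $x$, extended by zero, let $r$ be the squared norm of its forward difference gradient. The convection part is skew-symmetric, and a central difference is the mean of two one-sided differences. Hence
\[
\real(x^\ast Ax)=-r,\qquad |\imag(x^\ast Ax)|\le|\nu|\sqrt{2r}\le r+\nu^2/2 .
\]
So $A$ is dissipative and $\NR(A)\subseteq\nu^2/2+\Sigma$. Theorems~\ref{thm.positive} and~\ref{thm.exp} give
\begin{align*}
\|l_{p,m}(t)\|_2&\le\zS_{p,m}(t)&&\text{for $p\ge1$ and $t\nu^2<2p-1$},\\
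\|l_{0,m}(t)\|_2&\le6.6\,\zS_{0,m}(t)&&\text{for $t\nu^2\le1/2$}.
\end{align*}
These conditions do not involve the mesh width, the Krylov dimension or the starting vector. For larger steps one can test $t<t^\ast$ with the computed Ritz values.

\section{Two-sided bounds for the true error}\label{sec.twosided}

We now drop symmetry and dissipativity. The tool is a mean value theorem for complex nodes.

\begin{proposition}\label{prop.disc}
Let $D\subset\C$ be a closed disc of radius $R$, let $Z\in D^N$, and let $t>0$ with $2tR<N$. Then $\exp_t[Z]\ne0$, and the number $\xi_t(Z)$ defined by
\begin{equation}\label{eq.xi}
t\,\partial_t\exp_t[Z]=\big(N-1+t\,\xi_t(Z)\big)\exp_t[Z]
\end{equation}
lies in $D$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app.disc}.
\end{proof}

\begin{remark}
Integration of~\eqref{eq.xi} gives $\exp_t[Z]=t^{N-1}\ee^{t\xi}/(N-1)!$ with $\xi=t^{-1}\int_0^t\xi_s(Z)\,\dd s\in D$. Thus the mean value formula for real nodes persists for complex nodes in a disc of diameter less than $N/t$. The corresponding range in~\cite{MNP84,Ja20}, namely $t\max_j|\imag z_j|<\pi/2$, does not grow with $N$. Sharp inequalities for real nodes are given in~\cite{ZEB25}. Up to normalization, $\exp_t[Z]$ is also a spherical integral of rank one, whose asymptotics for $N\to\infty$ with a small complex parameter are studied in~\cite{GM05}.
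\end{remark}

\begin{theorem}\label{thm.twosided}
Let $A\in\C^{n\times n}$ satisfy $\|A-z_0I\|_2\le R$ for some $z_0\in\C$. If $p\ge1$, assume also $|z_0|\le R$. Let
\[
\theta:=\frac{2tR}{m+p}<1 .
\]
\begin{enumerate}[(a)]
\item The error satisfies
\begin{equation}\label{eq.twosided}
0<\frac{\zR_{p,m}(t)}{m+p+2tR}\le\|l_{p,m}(t)\|_2\le\frac{\zR_{p,m}(t)}{m+p-2tR}.
\end{equation}
\item The Krylov approximation is nearly optimal,
\[
\|l_{p,m}(t)\|_2\le\frac1{\sqrt{1-\theta^2}}\ \min_{w\in\Kry_m(A,v)}\|\varphi_p(tA)v-w\|_2 .
\]
\item If $|z_0|\le R$, then $\zS_{p,m}(t)$, $L_{p,m}(t)$ and the effective order estimate lie between the same two bounds as the error in~\eqref{eq.twosided}. Each of them therefore agrees with the true error up to the factor $(1+\theta)/(1-\theta)$.
\end{enumerate}
\end{theorem}

The choice $z_0=0$, $R=\|A\|_2$ satisfies the assumptions on $z_0$ and $R$ for every matrix.

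\begin{proof}
Let $D$ be the closed disc with center $z_0$ and radius $R$. It contains all nodes of $Z$.

(a) By~\eqref{eq.conv}, $\partial_t\exp_t[Z,z]=z\exp_t[Z,z]+\exp_t[Z]$. For $z\in D$, Proposition~\ref{prop.disc} applies to the $N+1$ nodes $(Z,z)$ and yields
\begin{equation}\label{eq.ratio}
t\exp_t[Z]=N\big(1+k(z)\big)\exp_t[Z,z],\qquad k(z)=\frac tN\big(\xi_t(Z,z)-z\big).
\end{equation}
The function $k$ is holomorphic near $D$, because $\exp_t[Z,z]\ne0$ on $D$. It satisfies $|k|\le\theta$ on $D$. By von Neumann's inequality~\cite{vN51}, the matrix $K=k(A)$ has $\|K\|_2\le\max_D|k|\le\theta$. Now~\eqref{eq.error} and~\eqref{eq.ratio} give
\[
l_{p,m}(t)=-\frac{\chi\,t\exp_t[Z]}{N}\,x,\qquad x=(I+K)^{-1}v_{m+1}.
\]
Since $(1+\theta)^{-1}\le\|x\|_2\le(1-\theta)^{-1}$ and $\exp_t[Z]\ne0$, this proves~\eqref{eq.twosided}.

(b) We bound the angle between the error and the Krylov subspace, as is done for Hermitian matrices in~\cite{CP26}. From $x-v_{m+1}=-Kx$ we get
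\[
\|x\|_2^2-|v_{m+1}^\ast x|^2\le\|x-v_{m+1}\|_2^2\le\theta^2\|x\|_2^2 .
\]
Hence $\sqrt{1-\theta^2}\,\|l_{p,m}(t)\|_2\le|v_{m+1}^\ast l_{p,m}(t)|$. Since $v_{m+1}$ is orthogonal to $\Kry_m(A,v)$, the right-hand side equals $|v_{m+1}^\ast(\varphi_p(tA)v-w)|$ for every $w\in\Kry_m(A,v)$.

(c) Here $0\in D$. The claim for $\zS_{p,m}$ follows from~\eqref{eq.ratio} with $z=0$. For $0<s\le t$ we have $\rho(s)=N-1+s\real\xi_s(Z)$ and $|\xi_s(Z)|\le2R$. Thus $|\rho(s)+1-N|\le2tR$, which settles the effective order estimate. Integrating $\rho(s)/s$ gives
\[
(s/t)^{N-1+2tR}\le\frac{|\delta_{p,m}(s)|}{|\delta_{p,m}(t)|}\le(s/t)^{N-1-2tR}.
\]
A further integration over $(0,t)$ gives the claim for $L_{p,m}$.
\end{proof}

\section{Sharpness of the conditions}\label{sec.sharp}

The counterexamples come from Ritz values which form one or two clusters. Clusters are also the source of the oscillations observed in~\cite[Subsection~4.1]{Ja20}. We write $(z)_k$ for $k$ copies of the node $z$.

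\begin{proposition}\label{prop.zeros}
Let $r\ge0$ be an integer.
\begin{enumerate}[(a)]
\item Let $\lambda=-\ee^{\ii\vartheta}$ with $\pi/4<\vartheta<\pi/2$. For all large $k$ there is $s>0$ with $\exp_s[(\lambda)_k,(\overline\lambda)_k,0_r]<0$.
\item Let $r\ge1$ and $0<\alpha<\pi/2$. There are $m\ge1$, $t>0$ and a point $\lambda$ in the interior of $\Sigma_\alpha$ with $\exp_t[(\lambda)_m,0_r]=0$.
\item Let $\varepsilon>0$. For all large $k$ there is $s\in(0,(1+\varepsilon)k]$ with $\exp_s[(\ii)_k,(-\ii)_k,0_r]<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app.zeros}.
\end{proof}

\begin{theorem}\label{thm.sharp}
Fix $p\ge0$. Each of the following classes contains a problem $(A,v,m,t)$ with $\zS_{p,m}(t)=0$ and $l_{p,m}(t)\ne0$.
\begin{enumerate}[(a)]
\item Real $A$ and $v$ with $\NR(A)\subseteq\Sigma_\alpha$, for any given $\alpha\in(\pi/4,\pi/2)$.
\item Complex $A$ with $\NR(A)\subseteq\Sigma_\alpha$, for any given $\alpha\in(0,\pi/2)$.
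\item Real skew-symmetric $A$ and real $v$ with $2t\|A\|_2\le(1+\varepsilon)m$, for any given $\varepsilon>0$ and any sufficiently large even $m$.
\end{enumerate}
The same holds with $\zR_{p,m}$ in place of $\zS_{p,m}$, provided that $p\ge1$ in case~(b).
\end{theorem}

\begin{proof}
Take $r=p+1$ for $\zS_{p,m}$ and $r=p$ for $\zR_{p,m}$. We first find $t>0$ and an upper Hessenberg matrix $H$ with positive subdiagonal whose eigenvalues satisfy
\begin{equation}\label{eq.zero}
\exp_t[\lambda_1,\dots,\lambda_m,0_r]=0 .
\end{equation}

In cases~(a) and~(c) put $m=2k$ and start from the corresponding part of Proposition~\ref{prop.zeros}, with $\vartheta<\alpha$ in case~(a). Move the $m$ nonzero nodes slightly, so that they become distinct and remain symmetric. Keep them in the interior of $\Sigma_\alpha$ in case~(a), and in the segment $\ii(-1,1)$ in case~(c). The divided difference stays negative at time $s$, and it is positive for small times. Hence~\eqref{eq.zero} holds for some $t\in(0,s)$.

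A real normal matrix with these simple eigenvalues has a real cyclic vector. The Arnoldi method transforms it by an orthogonal similarity into the required $H$. In case~(a), $\NR(H)$ lies in the interior of $\Sigma_\alpha$. In case~(c), $H$ is skew-symmetric with $\|H\|_2<1$.

In case~(b) take $m$, $t$, $\lambda$ from Proposition~\ref{prop.zeros}(b). Let $H$ be lower bidiagonal with diagonal $\lambda$ and with a positive subdiagonal so small that $\NR(H)$ lies in the interior of $\Sigma_\alpha$.

By~\eqref{eq.conv}, the entire function $g(z)=\exp_t[Z,z]$ is the Fourier--Laplace transform of a nonzero function, so $g\not\equiv0$. Choose $b\in(0,1)$ with $g(-b)\,g(\ii b)\,g(-\ii b)\ne0$. Put $B=(-b)$ in cases~(a) and~(b), and $B=\left(\begin{smallmatrix}0&-b\\ b&0\end{smallmatrix}\right)$ in case~(c). For $h>0$ let
\[
A=\begin{pmatrix}H&-h\,e_me_1^\ast\\ h\,e_1e_m^\ast&B\end{pmatrix},\qquad v=e_1 .
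\]
The Arnoldi method gives $H_m=H$, $h_{m+1,m}=h$ and $v_{m+1}=e_{m+1}$. The estimate vanishes by~\eqref{eq.est} and~\eqref{eq.zero}. For small $h$ we have $\NR(A)\subseteq\Sigma_\alpha$ in cases~(a) and~(b), and $\|A\|_2\le1$ in case~(c). So the problem lies in the required class. For $h\to0$ the vector $g(A)e_{m+1}$ tends to $(0,g(B)e_1)\ne0$. By~\eqref{eq.error}, the error is nonzero for small $h$.
\end{proof}

\section{Conclusions and outlook}

For real problems with numerical range in the sector $\Sigma_{\pi/4}$, Saad's estimate bounds the error up to an absolute constant, whatever the stiffness. No wider sector has this property. For other real dissipative problems, the computable time $t^\ast$ gives a range of step sizes in which the estimate is certified. For arbitrary matrices, the classical estimates determine the true error up to explicit factors as long as $2t\|A\|_2<m+p$, and the factor $2$ is best possible.

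We do not claim that the constant $2+2\sqrt2$ for the exponential function is optimal. In the stiff regime our bounds are one-sided, and the estimates may exceed the error considerably. A numerical study of the test $t<t^\ast$ within an adaptive code remains to be done.

\appendix

\section{Divided differences over nodes in a disc}\label{app.disc}

\begin{proof}[Proof of Proposition~\ref{prop.disc}]
By~\eqref{eq.scale} we may assume $t=1$ and $D=\{|z|\le R\}$. We drop the index $t$. Fix $R'$ with $R<R'<N/2$. We prove the statement
\[
(S_k):\qquad \exp[Z]\ne0\quad\text{and}\quad|\xi(Z)|\le R'\qquad\text{for all }Z\in D^k
\]
for all $k\ge N$, by \emph{downward} induction on $k$. Here $\xi(Z)$ is defined by~\eqref{eq.xi} with $k$ in place of $N$. Letting $R'\downarrow R$ in $(S_N)$ then finishes the proof.

\emph{Large $k$.} Let $(s_1,\dots,s_k)$ be uniformly distributed on the simplex $s_j\ge0$, $\sum_js_j=1$, and put $X=\sum_js_jz_j\in D$. The Hermite--Genocchi formula reads $(k-1)!\exp_t[Z]=t^{k-1}\E\,\ee^{tX}$. Thus $\xi(Z)=\E(X\ee^X)/\E\,\ee^X$ whenever the denominator is nonzero.

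Let $\mu\in D$ be the mean of the nodes. From $\E\,s_j^2=2/(k(k+1))$ and $\E\,s_is_j=1/(k(k+1))$ for $i\ne j$ we get
\[
\E|X-\mu|^2=\frac{\sum_j|z_j-\mu|^2}{k(k+1)}\le\frac{R^2}{k+1}.
\]
Hence $\E\,\ee^X-\ee^\mu\to0$ and $\E(X\ee^X)-\mu\ee^\mu\to0$ for $k\to\infty$, uniformly in $Z\in D^k$. Since $|\ee^\mu|\ge\ee^{-R}$ and $|\mu|\le R<R'$, the statement $(S_k)$ holds for all large $k$.

\emph{From $k+1$ to $k$.} Let $k\ge N$, assume $(S_{k+1})$, and let $Z\in D^k$. Put $\xi_j=\xi(Z,z_j)$, so that $|\xi_j|\le R'$. Differentiating~\eqref{eq.conv} with respect to $t$ gives
\[
\exp[Z]=(k+\xi_j-z_j)\exp[Z,z_j].
\]
As $|\xi_j-z_j|\le2R'<k$, we conclude $\exp[Z]\ne0$. Define
\[
w_j=\frac{\exp[Z,z_j]}{\exp[Z]}=\frac1{k+\xi_j-z_j}.
\]
We have $\partial\exp[Z]/\partial z_j=\exp[Z,z_j]$. Differentiating the two identities~\eqref{eq.scale}, at $t=1$ and at $a=0$ respectively, therefore gives
\[
\sum_jw_jz_j=\xi(Z),\qquad \sum_jw_j=1 .
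\]
Summing $w_j(k+\xi_j-z_j)=1$ over $j$ shows that also $\sum_jw_j\xi_j=\xi(Z)$.

The weights $w_j$ are complex, so neither formula for $\xi(Z)$ is a convex combination. We use their mean. Let $u\in\C$ with $|u|=R'$, and put $x_j=1-z_j/u$ and $y_j=1-\xi_j/u$. Then
\[
1-\frac{\xi(Z)}u=\frac12\sum_jw_j(x_j+y_j),\qquad \frac1{w_j}=k+u(x_j-y_j).
\]
From $|1-x_j|\le1$ we get $\real x_j\ge|x_j|^2/2$, and likewise for $y_j$. Also $|x_j+y_j|\,|x_j-y_j|\le|x_j|^2+|y_j|^2$. Consequently,
\[
\frac{\real\big(w_j(x_j+y_j)\big)}{|w_j|^2}
=\real\Big((x_j+y_j)\big(k+\overline{u(x_j-y_j)}\big)\Big)
\ge\Big(\frac k2-R'\Big)\big(|x_j|^2+|y_j|^2\big)\ge0 .
\]
Thus $\real(\xi(Z)/u)\le1$ for every $u$ with $|u|=R'$. This means $|\xi(Z)|\le R'$ and proves $(S_k)$.
\end{proof}

\section{Zeros of divided differences over clustered nodes}\label{app.zeros}

\begin{proof}[Proof of Proposition~\ref{prop.zeros}]
In parts~(a) and~(c), let $f_k(s)$ be the divided difference in question. Its Laplace transform is $\widehat f_k(z)=z^{-r}q(z)^{-k}$ for $\real z>0$, with $q(z)=(z-\lambda)(z-\overline\lambda)$ in~(a) and $q(z)=z^2+1$ in~(c).

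(a) For small real $\omega\ne0$ we have $|q(\ii\omega)|^2=1+2\omega^2\cos2\vartheta+\omega^4<1=q(0)^2$. By continuity there is $z=x+\ii\omega$ with $x>0$ and $|q(z)|<q(x)$. If $f_k\ge0$ on $(0,\infty)$, then $|\widehat f_k(z)|\le\widehat f_k(x)$. This is false for large $k$.

(b) By~\eqref{eq.scale} and the Hermite--Genocchi formula, $\exp_m[(-w)_m,0_r]$ is a nonzero multiple of
\[
\psi_m(w)=\frac{m^r}{(r-1)!}\int_0^1\ee^{mwy}\,y^{r-1}(1-y)^{m-1}\,\dd y .
\]
For $\real w<1$, the substitution $y=s/m$ and dominated convergence give $\psi_m(w)\to(1-w)^{-r}$ for $m\to\infty$. For real $w>1$ we have $\ee^{wy}(1-y)>1$ for all small $y>0$, so $\liminf_mm^{-1}\log\psi_m(w)>0$.

Suppose that no $\psi_m$ has a zero in the disc $U=\{|w-1|<\sin\alpha\}$. The functions $m^{-1}\log|\psi_m|$ are then harmonic and uniformly bounded above on $U$, and they tend to zero on the left half of $U$. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. This limit vanishes on an open set, and hence on all of $U$. That contradicts the behavior for real $w>1$.

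So $\psi_m(w)=0$ for some $m$ and some $w\in U$. Take $\lambda=-w$ and $t=m$.

(c) For $0<x<1$ and $y\in\R$,
\[
|q(x+\ii y)|^2=(y^2-1+x^2)^2+4x^2\ge4x^2,
\]
with equality at $y=\sqrt{1-x^2}$. Fix $x_0$ and $x$ with $(1+\varepsilon)^{-1}<x_0<x<1$. Laplace inversion along the line $\real z=x_0$ gives $|f_k(s)|\le C\ee^{x_0s}(2x_0)^{-k}$, with $C$ independent of $k$ and $s$. Put $t_k=(1+\varepsilon)k$ and $J_k=\int_{t_k}^\infty\ee^{-xs}|f_k(s)|\,\dd s$. Then
\[
(2x)^kJ_k\le\frac{C}{x-x_0}\exp\Big(k\log\frac x{x_0}-k(1+\varepsilon)(x-x_0)\Big)\longrightarrow0\qquad(k\to\infty),
\]
because $\log(x/x_0)\le(x-x_0)/x_0<(1+\varepsilon)(x-x_0)$.

Suppose that $f_k\ge0$ on $(0,t_k]$. At the point $z=x+\ii\sqrt{1-x^2}$, which has modulus one, we obtain
\[
(2x)^{-k}=|\widehat f_k(z)|\le\int_0^\infty\ee^{-xs}|f_k(s)|\,\dd s\le\widehat f_k(x)+2J_k=x^{-r}(1+x^2)^{-k}+2J_k .
\]
Since $1+x^2>2x$, this is false for large $k$.
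\end{proof}

\end{document}
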